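# Minimax Cross-Entropy Learning from Random Label-Subset Membership Queries with Arbitrarily Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract—** A yes/no answer about a random subset of labels carries at most one bit, however many classes there are. The supervised risk can be estimated without bias from such answers, but the available excess-risk bound grows with the number of classes $k$. This paper asks whether that growth is necessary for linear and kernel softmax models of norm at most $B$, and shows that it is not. With $n$ queries that each contain half of the labels, the minimax excess cross-entropy has order $\min\{B\sqrt{k/n},(B^4/n)^{1/3}\}$. One pass of unconstrained stochastic gradient descent attains it. For large $k$, a learner that itself obeys the norm bound has the slower optimal rate $B(\ln(ek/\sqrt n)/n)^{1/4}$. We also determine the effect of the query size, and prove that adaptive query selection gains at most a factor of order $(\ln n)^{1/3}$.

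**Index Terms—** Query-response weak supervision, label-subset membership queries, minimax rates, improper learning.

## I. Introduction

Exact annotation becomes harder as the label space grows. Weakly supervised learning therefore uses cheaper observations, such as complementary labels [2], [3], and rewrites the supervised risk in terms of them.

Su, Li, Hua, and Yang [1] studied a particularly simple observation. A subset $L$ of $m$ out of $k$ labels is drawn uniformly, and the annotator reports
$$s=\mathbf 1\{y\in L\}.$$
They derived an unbiased risk estimator and two corrected versions. Their excess-risk bound for the unbiased minimizer has order at least $\sqrt{mk/n}$, which is about $k/\sqrt n$ for balanced queries. The guarantee thus disappears in the large label spaces where yes/no questions are most attractive.

With exact labels, softmax models of Frobenius norm at most $B$ can be learned to excess risk $O(B/\sqrt n)$ for every $k$. This raises a question: **can one bit per example also give a guarantee that does not depend on the number of classes, and at what rate?**

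The answer depends on what the learner may output. For $m=\lfloor k/2\rfloor$, $k\ge\sqrt n$, and rates below $1/2$, the situation is as follows.

| Supervision and output | Excess cross-entropy |
|---|---|
| Exact labels | $O(B/\sqrt n)$ |
| Random queries, unrestricted output | $\Theta\big((B^4/n)^{1/3}\big)$ |
| Random queries, output of norm at most $B$ | $\Theta\big(B(\ln(ek/\sqrt n)/n)^{1/4}\big)$ |

The reason lies in the shape of the query noise. It has constant variance on each wrong label, so its Euclidean size is about $\sqrt k$. The softmax loss, however, responds only to a weighted average of these variances. A learner that keeps the noise in its weights pays for it at second order. A learner that must stay in the norm ball has to remove the noise, and loses signal at first order.

The contributions are the following.

- We determine the minimax excess risk up to absolute constants, jointly in $n$, $k$, $m$, and $B$, under a mild condition on $B$ that is not needed for balanced queries.
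- We determine the optimal rate of proper learners, including its logarithm. The lower bound covers all three estimators of [1] when they are minimized over the norm ball.
- We show that attaining the cube-root rate requires a weight norm that grows like $\sqrt k$.
- We show that random balanced queries are nearly optimal among all adaptive yes/no strategies.

Section II discusses earlier work. Sections III, IV, and V treat unrestricted learners, proper learners, and adaptive queries. All proofs are in the appendices.

## II. Related Work

### A. Risk rewriting and subset feedback

Our pseudo-label comes from the risk identity of [1]. Patrini et al. [4] observed that losses of logistic type depend on the labels only through a mean operator, which we use for the proper learner. Cabannes et al. [5] obtain unbiased stochastic gradients from yes/no questions. Batra and Manwani [6] give online mistake bounds for subset feedback. Hutton, Melrod, and Shao [7] study realizable zero-one learning with chosen queries.

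### B. Distribution estimation from limited information

Estimating a distribution on $k$ symbols in total variation takes order $k^2$ one-bit messages [8], even with interaction [9]. Our lower bounds use coordinatewise information arguments of the same kind. The exponent $1/4$ is familiar from Euclidean estimation under local privacy [10] and over $\ell_1$ balls [11]. Our proper learner uses the thresholding idea of [11].

### C. Dimension-free bounds and improper learning

In private learning of generalized linear models, noise of large norm can have little effect on predictions, and unconstrained methods can avoid dependence on the feature dimension [12]–[14]. We apply that idea to the label dimension, through a perturbed-iterate argument [15]. Improper prediction is also known to improve the dependence on $B$ in fully supervised logistic regression [16].

### D. Position of the present work

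Applied to query responses, the usual analysis of unbiased stochastic gradients gives $O(B\sqrt{k/n})$. To our knowledge, no bound independent of $k$ was known for this problem. The contribution here is such a bound, the matching lower bound, and the separation between the exponents $1/3$ and $1/4$.

## III. Query Noise and the Minimax Rate

### A. Problem Setting

Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. Features lie in the unit ball of an infinite-dimensional separable Hilbert space, which covers linear and kernel models. A weight matrix $W$ has $k$ rows in that space and Frobenius norm $\|W\|_F$. Write $\sigma(u)$ for the softmax of $u\in\mathbb R^k$, and set
$$\ell(u,y)=\ln\sum_j e^{u_j}-u_y,\qquad R(f)=E\,\ell(f(x),y).$$
We identify $W$ with the score function $x\mapsto Wx$. Fix $B\ge1$ and let $R_B=\min_{\|W\|_F\le B}R(W)$. The distribution of $(x,y)$ is arbitrary. The letters $c,C$ denote positive absolute constants.

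**Assumption 1.** The learner receives $n$ independent triples $(x,L,s)$, where $L$ is a uniform $m$-subset independent of $(x,y)$, and $s=\mathbf 1\{y\in L\}$.

Replacing $(L,s)$ by $(\mathcal Y\setminus L,1-s)$ loses nothing. We therefore assume $p:=m/k\le1/2$.

**Definition 1 (Minimax excess risk).** Let
$$\mathcal E=\inf_{\hat f}\ \sup\ \{E\,R(\hat f)-R_B\},$$
where the infimum is over all learners and the supremum is over all distributions. Define $\mathcal E_A$ in the same way for learners that output a matrix of norm at most $A$. Learners with $A=B$ are called *proper*.

### B. Structure of the Query Noise

Using the population group proportions in the identity of [1] gives the pseudo-label
$$z=\Big(\frac sp-\frac{(m-1)(1-s)}{m(1-p)}\Big)\mathbf 1_L\in\mathbb R^k .$$

**Lemma 1.** *Write $z=(s/p)e_y+\xi$. Conditionally on $(x,y)$, every coordinate satisfies*
$$E\xi_j=0,\qquad E\xi_j^2\le2,\qquad|\xi_j|\le1/p,$$
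*and $\xi_y=0$. In particular, $E[z\mid x,y]=e_y$.*

The first part of $z$ behaves like an exact label observed with probability $p$. The second part is spread over all wrong labels. The analysis treats the two parts differently, although the learner cannot separate them.

### C. Estimator and Excess-Risk Bound

Consider the recursion
$$W^1=0,\qquad W^{i+1}=W^i-\eta\big(\sigma(W^ix_i)-z_i\big)x_i^\top,\tag{1}$$
with output $\bar W=\frac1n\sum_{i\le n}W^i$. No projection or correction is applied. Define the effective number of classes and the associated rate by
$$\kappa=\min\Big\{k,\ \frac km+(nB^2)^{1/3}\Big\},\qquad r=B\sqrt{\kappa/n}.$$

**Theorem 1 (Minimax rate).**

1. *If $r\le1$, then (1) with $\eta=r/\kappa$ satisfies $E\,R(\bar W)-R_B\le4r$ for every distribution.*
2. *If $B\ge3\ln k$ or $k/m\le3(nB^2)^{1/3}$, then $\mathcal E\ge c\min\{1,r\}$.*

The second condition in part 2 always holds for $m=\lfloor k/2\rfloor$. The first asks, up to a constant factor, that the model be able to give one class constant probability.

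Theorem 1 also describes the value of the query size. If $k\le(nB^2)^{1/3}$, all sizes give the same rate, so it suffices to query single labels and discard negative answers. For larger $k$, increasing $m$ helps until $m\approx k/(nB^2)^{1/3}$. Beyond that point the rate is $(B^4/n)^{1/3}$.

The proof of part 1 applies unchanged to scores $f_0(x)+Wx$ with a known $f_0$, as when the last layer of a trained model is adjusted.

## IV. Norm Constraints and Proper Learning

Empirical risk minimization over the norm ball returns a member of the ball, with or without a risk correction. The next result shows that this restriction changes the exponent. Let
$$\Lambda=\max\{1,\ln(ek/\sqrt n)\},\qquad
\kappa_{\rm pr}=\begin{cases}k,&k\le\sqrt n,\\ \sqrt{n\Lambda},&k>\sqrt n,\end{cases}\qquad r_{\rm pr}=B\sqrt{\kappa_{\rm pr}/n}.$$

**Theorem 2 (Proper rate).**

1. *For every $m$, $\mathcal E_B\ge c\min\{1,r_{\rm pr}\}$.*
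2. *If $k\le\sqrt n$ or $k/m\le\sqrt{n/\Lambda}$, then $\mathcal E_B\le Cr_{\rm pr}$.*

The condition in part 2 holds for balanced queries whenever $r_{\rm pr}\le1/2$.

For fixed $n$ and $B$, part 1 stays bounded away from zero as $k\to\infty$. Hence no proper learner converges uniformly in $k$, whereas (1) does under balanced queries. Enlarging the ball by a constant factor does not recover the faster rate.

**Proposition 1 (Necessary norm).** *If $k\ge\sqrt n$ and $n\ge4B^4$, then for all $m$ and $A>0$,*
$$\mathcal E_A\ge c\min\Big\{\frac B{n^{1/4}},\ \frac{B^2}A\sqrt{\frac kn}\Big\}.$$

Consequently, when $n/B^4$ is large, the rate $O((B^4/n)^{1/3})$ requires $A=\Omega(\sqrt k\,(B^4/n)^{1/6})$.

## V. Adaptive Queries

Suppose now that the learner sees any number of unlabeled examples and asks $n$ membership questions, at most one per example. It chooses each example and each subset, of any size, using everything observed so far. Let $\mathcal E_{\rm ad}$ be the resulting minimax excess risk, and put
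$$\kappa_0=\min\{k,(nB^2)^{1/3}\},\qquad r_0=B\sqrt{\kappa_0/n}.$$

**Theorem 3 (Adaptive lower bound).** *If $r_0\le1$, then $\mathcal E_{\rm ad}\ge c\,r_0/(\ln(en))^{1/3}$. If also $k\le(n/B)^{2/3}$, then $\mathcal E_{\rm ad}\ge c\,r_0$.*

Random balanced queries have $r\le2r_0$. The cube-root rate is therefore a cost of receiving one bit per example, and a better query design cannot change its exponent.

## VI. Conclusion

Norm-bounded softmax models can be learned from one membership bit per example at a rate independent of the number of classes. For large label spaces the optimal exponent is $1/3$, and it drops to $1/4$ when the output must respect the norm bound.

The results are worst-case and concern cross-entropy. Three gaps remain: very small queries when $B<3\ln k$, the proper upper bound outside the range of Theorem 2, and the logarithm in Theorem 3.

## Appendix A. Proofs of Lemma 1 and Theorem 1, Part 1

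*Proof of Lemma 1.* We have $z_y=s/p$, so $\xi_y=0$. For $j\ne y$,
$$P(j\in L,s=1)=p\,\frac{m-1}{k-1},\qquad P(j\in L,s=0)=(1-p)\frac m{k-1}.$$
These give $E\xi_j=0$. Since $(m-1)/(k-1)\le p\le1/2$,
$$E\xi_j^2=\frac{m-1}{p(k-1)}+\frac{(m-1)^2}{m(1-p)(k-1)}\le1+\frac p{1-p}\le2.$$
Both possible coefficients in $z$ have absolute value at most $1/p$. ∎

We use the standard gradient descent inequality [17, Ch. 14]. If $V^1=0$ and $V^{i+1}=V^i-\eta g_i$, with or without projection onto the ball of radius $B$, then every $W^*$ in that ball satisfies
$$\sum_{i\le n}\langle g_i,V^i-W^*\rangle\le\frac{B^2}{2\eta}+\frac\eta2\sum_{i\le n}\|g_i\|_F^2.\tag{2}$$

*Proof of Theorem 1, part 1.* Let $W^*$ attain $R_B$, and note that $B^2/(2\eta n)=r/2$.

Suppose first that $\kappa=k$. The update direction in (1) is unbiased for $\nabla R(W^i)$. By Lemma 1, its second moment is at most $2+(1/p-1)+2(k-1)\le3k$. Convexity and (2) bound the excess risk by $r/2+3\eta k/2=2r$.

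Otherwise $\kappa\ge1/p$ and $\kappa^3\ge nB^2$. In particular $\eta\le1/\kappa\le p$. Define
$$N^i=\eta\sum_{h<i}\xi_hx_h^\top,\qquad V^i=W^i-N^i,\qquad g_i=\Big(\sigma(W^ix_i)-\frac{s_i}pe_{y_i}\Big)x_i^\top.$$
Then $V^{i+1}=V^i-\eta g_i$. Given the earlier examples and their labels, $g_i$ has mean $\nabla R(W^i)$ and second moment at most $1+1/p\le2\kappa$. By convexity,
$$R(W^i)-R(W^*+N^i)\le\langle\nabla R(W^i),V^i-W^*\rangle.$$
Hence (2) gives
$$\frac1n\sum_{i\le n}E\big[R(W^i)-R(W^*+N^i)\big]\le\frac r2+\eta\kappa=\frac{3r}2.\tag{3}$$

It remains to bound the effect of $N^i$ on the comparator. Fix a test pair $(x,y)$, and put $u=W^*x$ and $v=N^ix$. Each $v_j$ is a sum of fewer than $n$ independent centered terms $\eta\xi_{h,j}\langle x_h,x\rangle$. These are bounded by $\eta/p\le1$ and have variance at most $2\eta^2$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives $Ee^{v_j}\le e^{2\eta^2n}$. By Jensen's inequality,
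$$E\,\ell(u+v,y)-\ell(u,y)=E\ln\sum_j\sigma_j(u)e^{v_j}\le\ln\sum_j\sigma_j(u)Ee^{v_j}\le2\eta^2n.$$
Finally, $2\eta^2n=2B^2/\kappa\le2r$ because $\kappa^3\ge nB^2$. Adding this to (3) and using convexity of $R$ proves the claim. ∎

## Appendix B. A Family of Hard Distributions

Choose integers $d\ge1$ and $1\le K\le k/2$, and a number $0<\theta\le1/4$. Put $b=\lfloor k/K\rfloor$, so that $b\ge2$ and $Kb\ge k/2$. Fix $K$ disjoint blocks of $b$ labels. Let $U$ be the uniform law on $\mathcal Y$ and $U_g$ the uniform law on block $g$.

The feature is uniform on orthonormal vectors $v_1,\dots,v_d$. For each pair $(a,g)$, draw a hidden label $\omega_{ag}\sim U_g$ independently. The label law at $v_a$ is
$$P_a=U+\frac\theta K\sum_{g=1}^K(e_{\omega_{ag}}-U_g).$$
It satisfies $P_a\ge U/2$ coordinatewise.

Call $\ln k-R(f)$ the *gain* of $f$. Averaging over $\omega$, the minimax excess risk is at least the gain of the best comparator minus the largest expected gain of a learner.

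Let $q_{ag}$ be the posterior law of $\omega_{ag}$. The posterior mean of $P_a$ is
$$\bar P_a=U+\frac\theta K\sum_g(q_{ag}-U_g).$$

**Lemma 2.**

(a) *For every $\omega$, $\ \ln k-R_B\ge\frac\theta4\min\{\theta/2,\ B/\sqrt{dK}\}$.*

(b) *Every learner, adaptive or not, has expected gain at most*
$$\frac1d\sum_aE\,\mathrm{KL}(\bar P_a\|U)\le\frac kd\sum_aE\|\bar P_a-U\|_2^2.$$

(c) *Under Assumption 1, put $\Delta=\exp(16n\theta^2/(dK^2))-1$. The expected gain is at most $2\theta^2\Delta$. If $d=1$ and the output has norm at most $A$, it is at most $A\theta\sqrt{\Delta/(Kb)}$.*

*Proof.* (a) Let $\alpha=\min\{\theta/2,B/\sqrt{dK}\}$. At each $v_a$, give score $\alpha$ to the hidden labels and score zero to the rest. This matrix has norm $\alpha\sqrt{dK}\le B$. The hidden labels have total probability at least $K/k+\theta/2$, so the gain is at least
$$\alpha\Big(\frac Kk+\frac\theta2\Big)-\frac Kk(e^\alpha-1)\ge\frac{\alpha\theta}2-\frac{\alpha^2}2\ge\frac{\alpha\theta}4.$$

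(b) Given the data, the expected loss at $v_a$ is at least the entropy of $\bar P_a$, which is $\ln k-\mathrm{KL}(\bar P_a\|U)$. The second inequality is $\mathrm{KL}\le\chi^2$.

(c) We first show that $E\chi^2(q_{ag}\|U_g)\le\Delta$. By convexity, revealing all other hidden labels can only increase this expectation. Fix them. Let $Q_j$ be the law of the data when $\omega_{ag}=j$, and let $\bar Q$ be the average of these laws. Convexity of $t\mapsto1/t$ gives
$$1+E\chi^2(q_{ag}\|U_g)=\frac1b\sum_j\int\frac{Q_j^2}{\bar Q}\le\max_{j,j'}\int\frac{Q_j^2}{Q_{j'}}.$$

The response laws under $j$ and $j'$ differ only if $x=v_a$ and $L$ contains exactly one of the two labels. This has probability at most $4p(1-p)/d$. In that case the response probabilities differ by $\theta/K$, and $P_a(L)(1-P_a(L))\ge p(1-p)/4$. One example therefore has $\chi^2$-divergence at most $16\theta^2/(dK^2)$. Since $1+\chi^2$ is multiplicative over independent examples, the claim follows.

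The blocks are disjoint, and $\chi^2(q\|U_g)=b\|q-U_g\|_2^2$. Hence
$$E\|\bar P_a-U\|_2^2\le\frac{\theta^2\Delta}{Kb}.$$
Part (b) gives the first bound. For the second, $\ln\sum_je^{u_j}\ge\ln k+\langle U,u\rangle$. A score $u$ with $\|u\|_2\le A$ thus has posterior expected gain at most $\langle\bar P_1-U,u\rangle\le A\|\bar P_1-U\|_2$. ∎

## Appendix C. Proof of Theorem 1, Part 2

*Step 1: many weak labels.* We show that, for every $m$ and every $B\ge1$,
$$\mathcal E\ge c\min\{1,r_0\}.\tag{4}$$
Take
$$K=\max\{1,\lfloor\kappa_0/2\rfloor\},\qquad d=\big\lfloor B\sqrt{n/K^3}\big\rfloor,\qquad\theta^2=2^{-11}\min\{1,B\sqrt{K/n}\}.$$
Then $\kappa_0/4\le K\le\kappa_0$, $d\ge1$, and $d\ge\frac12B\sqrt{n/K^3}$.

Since $dK\theta^2\le B^2$, the comparator gains at least $\theta^2/8$. Also $16n\theta^2/(dK^2)\le1/64$, so $\Delta\le1/32$. The learner therefore gains at most $\theta^2/16$, which proves (4).

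*Step 2: two rarely queried labels.* Suppose $B\ge3\ln k$. We show that
$$\mathcal E\ge c\min\{1,B/\sqrt{np}\}.\tag{5}$$
Put $\theta^2=\frac1{20}\min\{1,B/\sqrt{np}\}$ and $d=\lfloor B^2/(8\theta^2)\rfloor\ge B^2/(16\theta^2)$. Let the feature be uniform on the points $(v_0+v_a)/\sqrt2$, $1\le a\le d$, where $v_0,\dots,v_d$ are orthonormal. Draw independent uniform signs $\omega_a$. At the $a$th point, use the label law
$$P_a=\sigma(\ln k+\theta\omega_a,\ \ln k-\theta\omega_a,\ 0,\dots,0).$$
These scores are realized by a matrix of squared norm $4\ln^2k+4d\theta^2\le B^2$. The excess risk is therefore the average KL divergence from $P_a$ to the predicted law.

Labels 1 and 2 each have probability at least $1/4$, and their probabilities differ by an amount between $\theta/2$ and $\theta$. Flipping $\omega_a$ swaps these two probabilities. This affects a response only at the $a$th point, and only if $L$ separates 1 from 2, an event of total probability at most $2p/d$. The response probability then lies in $[1/4,3/4]$. The two data laws consequently have KL divergence at most
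$$n\cdot\frac{2p}d\cdot\frac{16\theta^2}3\le\frac{176\,np\,\theta^4}{B^2}\le\frac12.$$

By Pinsker's inequality their total variation distance is at most $1/2$, so every test for $\omega_a$ errs with probability at least $1/4$. The two possible label laws are at total variation distance at least $\theta/2$. Thus the prediction is at distance at least $\theta/4$ from $P_a$ with probability at least $1/4$. Pinsker's inequality now gives expected excess risk at least $\theta^2/32$, proving (5).

Finally, $\kappa\le1/p+\kappa_0$. If $B\ge3\ln k$, combine (4) and (5). If $k/m\le3(nB^2)^{1/3}$, then $\kappa\le4\kappa_0$ and (4) suffices. ∎

## Appendix D. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2, part 1.* The risk $\mathcal E_B$ is nonincreasing in $n$. The rate $r_{\rm pr}$ decreases to zero, and drops by at most a factor $\sqrt2$ when $n$ increases by one. By increasing $n$ if necessary, we may assume $r_{\rm pr}\le2^{-10}$. Take
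$$d=1,\qquad K=\Big\lfloor\frac{\kappa_{\rm pr}}{2\Lambda}\Big\rfloor,\qquad\theta=\frac K{64}\sqrt{\frac\Lambda n}.$$
Then $K\ge1$, $K\ge\kappa_{\rm pr}/(4\Lambda)$, $K\le\min\{k,\sqrt n\}/2$, and $\theta\le1/128$.

We have $b\ge\max\{2,k/\sqrt n\}$, so $e^\Lambda\le eb$. By convexity,
$$\Delta=e^{\Lambda/256}-1\le\frac{e^\Lambda-1}{256}\le\frac b{64}.$$
By Lemma 2(c), a proper learner gains at most $B\theta/(8\sqrt K)$. If $B/\sqrt K\le\theta/2$, the comparator gains at least twice this amount, and
$$\mathcal E_B\ge\frac{B\theta}{8\sqrt K}\ge2^{-10}r_{\rm pr}.$$

When $k>\sqrt n$, the required inequality holds because $B/\sqrt K\le2r_{\rm pr}\le2^{-9}$ and $\theta\ge2^{-8}$. When $k\le\sqrt n$ and it fails, we have $K=\lfloor k/2\rfloor$ and $K^{3/2}<128B\sqrt n$. Then $\kappa_0\ge ck$, and (4) gives the result. ∎

*Proof of Theorem 2, part 2.* The hypotheses imply $n\ge4$. Let $n'=\lfloor n/2\rfloor$ and $M=E[e_yx^\top]$. Then
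$$R(W)=E\ln\sum_je^{(Wx)_j}-\langle M,W\rangle,\qquad\sum_j\|M_j\|\le1.$$

Suppose the first $n'$ examples yield an estimate $\tilde M$. Define $\tilde R$ by substituting $\tilde M$ for $M$, so that $|\tilde R-R|\le B\|\tilde M-M\|_F$ on the ball. Run projected stochastic gradient descent on $\tilde R$ with the next $n'$ features. The gradients have norm at most $G=1+\|\tilde M\|_F\le2+\|\tilde M-M\|_F$. With step size $B/(G\sqrt{n'})$, inequality (2) bounds the expected excess risk of the averaged iterate by
$$3B\,E\|\tilde M-M\|_F+2B/\sqrt{n'}.$$
It therefore suffices to achieve $E\|\tilde M-M\|_F^2\le C\kappa_{\rm pr}/n$.

Let $\hat M=\frac1{n'}\sum_{i\le n'}z_ix_i^\top$. If $k\le\sqrt n$, take $\tilde M=\hat M$. Lemma 1 bounds its mean squared error by $3k/n'$.

Otherwise, write $\hat M=M+D+\Xi$ with $\Xi=\frac1{n'}\sum_i\xi_ix_i^\top$. The term $D$ is the error of the empirical mean of $(s/p)e_yx^\top$, so
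$$E\|D\|_F^2\le\frac1{n'p}\le\frac C{\sqrt n}.$$

We use the Hilbert-space Bernstein inequality [18]. If independent centered vectors $X_i$ satisfy $\|X_i\|\le h$ and $\sum_iE\|X_i\|^2\le w$, then
$$P\Big(\Big\|\sum_iX_i\Big\|\ge\sqrt{2wu}+hu\Big)\le2e^{-u}\qquad(u>0).$$
By Lemma 1, $P(\|\Xi_j\|\ge\psi(u))\le2e^{-u}$ for $\psi(u)=2\sqrt{u/n'}+u/(n'p)$.

Set $\tau=\psi(\Lambda)$ and $Y_j=(\|\Xi_j\|-\tau)_+$. The hypothesis on $k/m$ gives $\tau\le C\sqrt{\Lambda/n}$. Since $\psi$ is subadditive, $P(Y_j>\psi(u))\le2e^{-\Lambda-u}$. As $ke^{-\Lambda}\le\sqrt n$,
$$\sum_jEY_j^2\le2ke^{-\Lambda}\int_0^\infty\psi(u)^2e^{-u}\,du\le\frac C{\sqrt n}.$$

Now put $\tilde M_j=T(\hat M_j)$, where $T(v)=(1-\tau/\|v\|)_+v$. The map $T$ is nonexpansive, moves points by at most $\tau$, and vanishes on the ball of radius $\tau$. Hence $\|T(M_j+v)-M_j\|\le2\min\{\tau,\|M_j\|\}$ whenever $\|v\|\le\tau$. Taking $v$ to be the projection of $\Xi_j$ onto that ball gives
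$$\|\tilde M_j-M_j\|\le\|D_j\|+Y_j+2\min\{\tau,\|M_j\|\}.$$
Since $\sum_j\min\{\tau,\|M_j\|\}^2\le\tau$, we obtain $E\|\tilde M-M\|_F^2\le C\sqrt{\Lambda/n}=C\kappa_{\rm pr}/n$. ∎

*Proof of Proposition 1.* Take $d=1$, $K=\lfloor\sqrt n/2\rfloor\ge\sqrt n/4$, and $\theta=2^{-8}\min\{1,B\sqrt b/A\}$. Because $b/K\ge2k/n$, it suffices to prove $\mathcal E_A\ge cB\theta/\sqrt K$.

Here $\Delta\le512\theta^2$, so the learner gains at most
$$\frac{23A\theta^2}{\sqrt{Kb}}\le\frac{B\theta}{8\sqrt K}.$$
If $B/\sqrt K\le\theta/2$, Lemma 2(a) finishes the proof. Otherwise,
$$\frac{B\theta}{\sqrt K}\le\frac{8B^2}{\sqrt n}\le8\Big(\frac{B^4}n\Big)^{1/3}=8r_0,$$
and (4) applies. ∎

## Appendix E. Proof of Theorem 3

We again use the distributions of Appendix B. Let
$$I=\sum_{a,g}E\,\mathrm{KL}(q_{ag}\|U_g).$$
Each summand is the mutual information between $\omega_{ag}$ and the transcript. By independence, conditioning on the other hidden labels can only increase it. The conditional information is at most the expected KL divergence to any reference transcript law that does not use $\omega_{ag}$.

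We specify such a law by replacing each response probability $P_a(L)$ with a reference probability, leaving the learner's strategy unchanged. By the chain rule, $I\le nJ$ whenever $J$ bounds, for every $a$, $L$, and $\omega$, the sum over $g$ of the resulting Bernoulli divergences.

*Step 1: small blocks.* Let $K=\lfloor k/2\rfloor$, so $k\le3K$. As the reference for block $g$, replace $e_{\omega_{ag}}$ by $U_g$ in $P_a$. This changes the response probability by at most $\theta/K$, and only if $L$ splits the block.

At most $\mu=\min\{|L|,k-|L|\}$ blocks are split. The reference label law is at least $U/2$, so its response variance is at least $\mu/(8k)$. Using $\mathrm{KL}\le\chi^2$, we may take $J=8k\theta^2/K^2\le24\theta^2/K$.

Pinsker's inequality gives $\|q_{ag}-U_g\|_2^2\le2\,\mathrm{KL}(q_{ag}\|U_g)$. By Lemma 2(b), the learner's expected gain is at most
$$\frac{2k\theta^2}{dK^2}I\le\frac{144\,n\theta^4}{dK^2}.\tag{6}$$

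If $K^3\le nB^2$, take $d=\lfloor B\sqrt{n/K^3}\rfloor$ and $\theta^2=2^{-13}B\sqrt{K/n}$. Then (6) is at most $\theta^2/16$, while the comparator gains at least $\theta^2/8$. Hence $\mathcal E_{\rm ad}\ge cr_0$.

From now on suppose $\lfloor k/2\rfloor^3>nB^2$. Then $r_0=(B^4/n)^{1/3}$ and $n\ge B^4$. Take $d=1$ and
$$\theta=\tfrac1{48}\min\{1,\sqrt K(B/n)^{1/3}\}.$$
We have $B/\sqrt K\le48\theta$, so the comparator gains at least $B\theta/(384\sqrt K)$. Expression (6) is at most half of this. Therefore
$$\mathcal E_{\rm ad}\ge c\min\{B/\sqrt k,\ r_0\}.\tag{7}$$

This proves the assertion for $k\le(n/B)^{2/3}$. It also proves the general assertion when $k\le2K_1$, where
$$K_1=\big\lceil C_1(n\ln(en)/B)^{2/3}\big\rceil$$
and $C_1\ge64$ is an absolute constant chosen below.

*Step 2: large blocks.* Suppose $k>2K_1$. Take $K=K_1$, $d=1$, and $\theta=1/4$, and omit the index $a$. Since $K\ge64B^2$, the comparator gains at least $B\theta/(4\sqrt K)$.

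Let $\varphi(t)=t\ln t-t+1$ and $\lambda=\theta k/(Kb)\le1/2$. For $j$ in block $g$, we have $k\bar P(j)=(1-\lambda)+\lambda b\,q_g(j)$. Outside the blocks, $k\bar P(j)=1$. Convexity of $\varphi$ gives
$$\mathrm{KL}(\bar P\|U)=\frac1k\sum_j\varphi(k\bar P(j))\le\frac\theta K\sum_g\mathrm{KL}(q_g\|U_g).$$
Thus the learner gains at most $\theta I/K$.

By complementing queries, assume $|L|\le k/2$. Write
$$\pi:=P(L)=\beta+\theta H/K\le3/4,$$
where $H$ counts the hidden labels in $L$, and $\beta\ge0$ does not depend on $\omega$. For block $g$, use the reference probability
$$\pi_g=\beta+\frac\theta K\Big(H-\mathbf 1\{\omega_g\in L\}+\frac1K\Big)\le\frac78.$$

Let $F(u,v)=u\ln(u/v)-u+v$. The Bernoulli divergence equals $F(\pi,\pi_g)+F(1-\pi,1-\pi_g)$. We use $F(u,v)\le(u-v)^2/v$, together with $F(u,v)\le(u-v)\ln(u/v)$ for $u\ge v$.

Since $|\pi-\pi_g|\le\theta/K$, the terms $F(1-\pi,1-\pi_g)$ sum to at most $8\theta^2/K$. The terms $F(\pi,\pi_g)$ are bounded as follows.

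- If $\omega_g\notin L$, then $\pi_g-\pi=\theta/K^2\le\pi_g$. These terms sum to at most $\theta/K$.
- If $\omega_g\in L$ and $H\ge2$, then $\pi_g\ge\theta(H-1)/K$. These terms sum to at most $2\theta/K$.
- If $\omega_g\in L$ and $H=1$, then $\pi/\pi_g\le K$. This single term is at most $\theta(\ln K)/K$.

We may therefore take $J=(2+\ln K)/K$, and the learner gains at most $\theta n(2+\ln K)/K^2$. For a sufficiently large $C_1$, this is at most $B\theta/(8\sqrt K)$. Hence
$$\mathcal E_{\rm ad}\ge\frac{B\theta}{8\sqrt{K_1}}\ge c\Big(\frac{B^4}{n\ln(en)}\Big)^{1/3}.\qquad∎$$

## References

[1] J. Su, J. Li, C. Hua, and Y. Yang, "Risk-consistent multiclass learning from random label-subset membership queries," arXiv:2605.07413, 2026.

[2] T. Ishida, G. Niu, W. Hu, and M. Sugiyama, "Learning from complementary labels," *NeurIPS*, 2017.

[3] L. Feng, T. Kaneko, B. Han, G. Niu, B. An, and M. Sugiyama, "Learning with multiple complementary labels," *ICML*, 2020.

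[4] G. Patrini, F. Nielsen, R. Nock, and M. Carioni, "Loss factorization, weakly supervised learning and label noise robustness," *ICML*, 2016.

[5] V. Cabannes, F. Bach, V. Perchet, and A. Rudi, "Active labeling: Streaming stochastic gradients," *NeurIPS*, 2022.

[6] G. Batra and N. Manwani, "Multiclass classification using dilute bandit feedback," arXiv:2105.08093, 2021.

[7] C. Hutton, A. Melrod, and H. Shao, "PAC learning with query feedback," arXiv:2610.24332, 2026.

[8] Y. Han, A. Özgür, and T. Weissman, "Geometric lower bounds for distributed parameter estimation under communication constraints," *COLT*, 2018.

[9] J. Acharya, C. Canonne, Y. Liu, Z. Sun, and H. Tyagi, "Interactive inference under information constraints," *IEEE Trans. Inf. Theory*, 2022.

[10] J. Duchi, M. Jordan, and M. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

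[11] D. Donoho and I. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error," *Probab. Theory Related Fields*, 1994.

[12] P. Jain and A. Thakurta, "(Near) dimension independent risk bounds for differentially private learning," *ICML*, 2014.

[13] S. Song, T. Steinke, O. Thakkar, and A. Thakurta, "Evading the curse of dimensionality in unconstrained private GLMs," *AISTATS*, 2021.

[14] R. Arora, R. Bassily, C. Guzmán, M. Menart, and E. Ullah, "Differentially private generalized linear models revisited," *NeurIPS*, 2022.

[15] H. Mania et al., "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, 2017.

[16] D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan, "Logistic regression: The importance of being improper," *COLT*, 2018.

[17] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge University Press, 2014.

[18] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.
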